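# The Complexity of Zero-Sum Differential Games on the Wasserstein Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of computing the lower and upper values of the zero-sum differential games of Moon and Başar, in which two players apply deterministic controls to a McKean–Vlasov system with a random initial condition. These values solve Hamilton–Jacobi–Isaacs equations on the Wasserstein space. The data are assumed bounded and Lipschitz in all arguments, including time and the controls. For finite control sets or control-affine dynamics in $\mathbb R^n$, we compute both values at an initial law with $N$ atoms, to accuracy $\varepsilon$, using $nN\exp(C\varepsilon^{-2/3})$ operations and evaluations of the data, with $C$ independent of $n$ and $N$. The exponent $2/3$ is optimal in the worst case, already for $n=1$ and one active player. This holds unconditionally for the number of evaluations, and under the randomized gap exponential time hypothesis for the running time on explicit data. In the same sense, the optimal exponent is $2(p+1)/(p+3)$ when the dynamics depend nonlinearly on $p$ control parameters, and $2/(2r+1)$ for law-independent control-affine dynamics with $r$ bounded derivatives. The same exponents give the worst-case metric entropy of the reachable sets.

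## 1. Introduction

In this paper, we study the computational complexity of two-player zero-sum differential games (ZSDGs) whose state is a probability measure. Our objectives are to determine the size of their reachable sets, to construct an algorithm for their values, and to show that no algorithm has a better exponent.

Differential games with a random initial condition were formulated on the Wasserstein space by Cardaliaguet and Quincampoix [2], and stochastic McKean–Vlasov games were treated by Cosso and Pham [3]. Moon and Başar [1] considered deterministic controls, law-dependent data and a random target. They characterized the lower and upper values as viscosity solutions of Hamilton–Jacobi–Isaacs (HJI) equations. In their concluding remarks they raise the problem of reachable sets, and they identify the numerical solution of the infinite-dimensional HJI equation as its main difficulty.

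Two lines of work bear on this question. The first replaces the measure by $N$ particles; convergence results and rates for related problems are given in [4–7]. This leaves a problem in dimension $nN$, for which a grid is exponentially large in $nN$. The second avoids grids by enumerating control sequences, as in the max-plus method [8] and the tree-structure algorithm [9, 10], and prunes them in practice. With time step $\Delta$, the full tree has at least $\exp(c/\Delta)$ leaves. The classical error bound for games is $O(\sqrt\Delta)$ [11], and even an error of order $\Delta$ would leave $\exp(c/\varepsilon)$ leaves at accuracy $\varepsilon$. Sharp complexity bounds are known for discrete-time control in finite dimension [12], and unobserved Markov decision problems are NP-complete [13]. For the games of [1] with Lipschitz data, we know of no earlier worst-case bound below $\exp(c/\varepsilon)$ and of no matching lower bound.

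All our results assume bounded data that are Lipschitz in every argument. They are governed by one exponent $\rho$:

| Dynamics | $\rho$ |
|---|---|
| Finite control sets, or affine in the controls | $2/3$ |
| Nonlinear in $p$ control parameters | $2(p+1)/(p+3)$ |
| Affine in the controls, law-independent, $r$ bounded derivatives | $2/(2r+1)$ |

The first main result is that the set of reachable laws has metric entropy at most $C\varepsilon^{-\rho}$, whatever the dimension and the initial law (Theorem 3.1). The proof divides the controls into classes and shows that the states reached within one class form a set of small Gaussian width. It relies on the Hilbert structure of the lifted state space.

The second main result is a deterministic algorithm for both values at an initial law with $N$ atoms. It uses $nN\exp(C\varepsilon^{-\rho})$ operations (Theorem 4.1) and needs neither convexity nor the Isaacs condition.

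The third main result is that $\rho$ cannot be lowered in any row of the table, even with only one active player. In the worst case, every randomized algorithm needs $\exp(c\varepsilon^{-\rho})$ evaluations of the data (Theorem 5.1). Under the randomized gap exponential time hypothesis, the exponent is optimal even for explicit data that do not depend on the law (Theorem 5.2).

We note the origins of several ingredients. The exponent $2d/(d+2)$ is known for the entropy of the convex hull of a $d$-dimensional subset of a Hilbert space [14, 15], which corresponds to dynamics that do not depend on the state. Theorem 3.1 shows that nonlinear dependence on the state and its law does not increase it. Rademacher complexities were propagated along flows in [16]. Rounding cumulative occupation times is related to sum-up rounding [17], and merging nearby states goes back to [18] and is used in [9]. We also use the extremal shift of Krasovskii and Subbotin [19] and a random embedding of Kashin type [20].

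Section 2 formulates the problem. Sections 3, 4 and 5 treat the reachable sets, the algorithm and the lower bounds. Section 6 lists open questions, and five appendices contain the proofs.

## 2. Problem Statement

### 2.1. Notation

Let $\mathcal P_2(\mathbb R^n)$ be the set of probability measures with finite second moment, and let $W_1\le W_2$ be the Wasserstein metrics. The law of a random variable $x$ is $\mathbb P_x$, and $\overline{\mathrm{co}}$ denotes the closed convex hull.

A set is *$\eta$-separated* if distinct points of it are at distance at least $\eta$. We write $\mathsf P(A,\eta)$ for the largest cardinality of an $\eta$-separated subset of $A$. The set $A$ is covered by $\mathsf P(A,\eta)$ open balls of radius $\eta$.

The *Gaussian width* of a nonempty bounded subset $A$ of a finite-dimensional Euclidean space is
$$w(A)=\mathbb E\sup_{a\in A}\langle\gamma,a\rangle,$$
where $\gamma$ is a standard Gaussian vector. We use the following facts [21, Chapter 7].

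- **(W1)** The width is monotone and is unchanged by translations and closed convex hulls. Also $w(tA)=|t|w(A)$ and $w(A+B)=w(A\times B)=w(A)+w(B)$.
- **(W2)** (Sudakov–Fernique.) If $\Phi$ is a $\Lambda$-Lipschitz map from $A$ into a Euclidean space, then $w(\Phi(A))\le\Lambda w(A)$.
- **(W3)** (Sudakov.) $\log\mathsf P(A,\eta)\le C_0\,w(A)^2/\eta^2$, with $C_0$ universal.
- **(W4)** $w([-1,1]A)\le 2w(A)+\|a_0\|$ for every $a_0\in A$.

The last one follows from $|\langle\gamma,a\rangle|\le|\langle\gamma,a_0\rangle|+\sup_{a'\in A-A}\langle\gamma,a'\rangle$.

### 2.2. Problem Formulation

We normalize the horizon to $[0,1]$. Let $U\subset\mathbb R^{m_1}$ and $V\subset\mathbb R^{m_2}$ be compact, and let $\mathcal U$ and $\mathcal V$ be the sets of measurable functions from $[0,1]$ to $U$ and $V$. The initial state $x_0$ and the target $z$ have joint law $\nu\in\mathcal P_2(\mathbb R^{2n})$. The dynamics and the objective functional are
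$$\dot x(s)=f\big(s,x(s),\mathbb P_{x(s)},u(s),v(s)\big),\qquad x(0)=x_0,\tag{1}$$
$$J(\nu;u,v)=\mathbb E\Big[\int_0^1 l\big(s,x(s),\mathbb P_{x(s)},u(s),v(s)\big)\,ds+m(x(1),z)\Big].$$

**Definition 2.1.** A map $\alpha:\mathcal V\to\mathcal U$ is a *nonanticipative strategy* if, for every $s$, controls that agree on $[0,s]$ have images that agree on $[0,s]$. Strategies $\beta:\mathcal U\to\mathcal V$ are defined likewise. The lower and upper values are
$$L(\nu)=\inf_\alpha\sup_v J(\nu;\alpha(v),v),\qquad M(\nu)=\sup_\beta\inf_u J(\nu;u,\beta(u)).$$

These are the time-zero values of the solutions of the HJI equations in [1]. We work with the definitions directly, and we always assume the following.

**(H.1)** The functions $f,l,m$ are bounded by $K$ and $K$-Lipschitz in each argument, with the metric $W_2$ on measures.

Compared with [1], this adds Lipschitz continuity in $(t,u,v)$. Some modulus in these variables is needed for any uniform complexity bound. We also assume one of two descriptions of the dynamics. In both, $a_1,\dots,a_q:U\times V\to[0,1]$ are continuous.

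**(H.2)** For an integer $p\ge0$ and a continuous map $\omega:U\times V\to[0,1]^p$,
$$f(t,x,\mu,u,v)=\sum_{i=1}^q a_i(u,v)\,f_i\big(t,x,\mu,\omega(u,v)\big),$$
where the $f_i$ are bounded by $K$ and $K$-Lipschitz in each argument.

**(H.3)** For an integer $r\ge1$, we have $f=\sum_{i=1}^q a_i(u,v)f_i(t,x)$, where $f_i\in C^r(\mathbb R\times\mathbb R^n;\mathbb R^n)$ has derivatives of orders $0,\dots,r$ bounded by $K$ in operator norm.

Under (H.2) put $d=p+1$ and $r=1$. Under (H.3) put $d=1$. In both cases define
$$\rho=\frac{2d}{d+2r}.\tag{2}$$
Constants $c,C>0$ may change from line to line. They depend only on $K,U,V,q,d,r$, and never on $n$ or $\nu$.

**Example 2.1.** Every $f$ satisfying (H.1) satisfies (H.2) with $q=1$ and $p=m_1+m_2$, after rescaling the controls and enlarging $K$.

**Example 2.2.** If $U$ and $V$ are finite, (H.2) holds with $p=0$: take the $a_i$ to be the indicators of the control pairs. It also holds with $p=0$ if $f$ is affine or polynomial in $(u,v)$ with bounded Lipschitz coefficients, as are the dynamics in [1, Section 5]. The running cost needs no such structure.

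An *algorithm* receives the constants above, an accuracy $\varepsilon$, and a law
$$\nu=\sum_{j=1}^N\pi_j\delta_{(x_j,z_j)},\qquad \pi_j>0.\tag{3}$$
It may evaluate $f,l,m$ at arguments of its choice, with finitely supported measures. Arithmetic operations and comparisons of real numbers have unit cost. For each $\Delta\in(0,1]$, it has access to $\Delta$-nets $U_\Delta\subset U$ and $V_\Delta\subset V$ of sizes at most $C\Delta^{-m_1}$ and $C\Delta^{-m_2}$.

**Remark 2.1.** Laws of the form (3) include the empirical games of [1, Example 2] and, for $N=1$, classical differential games. By Gronwall's lemma, $J$ is $C$-Lipschitz in $\nu$ for $W_2$, uniformly in the controls, and hence so are $L$ and $M$. At the price of an error $\varepsilon$, any law on $[0,1]^{2n}$ can therefore be replaced by one with $N\le(C\sqrt n/\varepsilon)^{2n}$ atoms. For fixed $n$, this polynomial factor does not affect the exponents below.

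## 3. Reachable Sets

For $\mu\in\mathcal P_2(\mathbb R^n)$, let $\mathcal R(\mu)$ be the set of laws $\mathbb P_{x(1)}$ that (1) produces from $\mathbb P_{x_0}=\mu$ as $(u,v)$ ranges over $\mathcal U\times\mathcal V$.

**Theorem 3.1.** *Suppose that (H.1) and either (H.2) or (H.3) hold. For every $\mu\in\mathcal P_2(\mathbb R^n)$ and $\varepsilon\in(0,1]$, in the metric $W_2$,*
$$\log\mathsf P(\mathcal R(\mu),\varepsilon)\le C\varepsilon^{-\rho}.$$

The algorithm needs a version of this bound on short intervals. For $\nu$ as in (3), let $\mathbb H=(\mathbb R^n)^N$ with $\|X\|^2=\sum_j\pi_j|X_j|^2$, and put $\mu_X=\sum_j\pi_j\delta_{X_j}$. Then $W_2(\mu_X,\mu_{X'})\le\|X-X'\|$, and (1) becomes
$$\dot X=F(s,X,u,v),\qquad F(s,X,u,v)_j=f(s,X_j,\mu_X,u,v).\tag{4}$$
We append the accumulated cost $y$, which satisfies $\dot y=\sum_j\pi_jl(s,X_j,\mu_X,u,v)$. With $Z=(X,y)$ and $Z^0=((x_j)_j,0)$, the game reads
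$$\dot Z=\mathbf F(s,Z,u,v),\quad Z(0)=Z^0,\qquad J=\Psi(Z(1)),\quad \Psi(X,y)=y+\sum_j\pi_jm(X_j,z_j).\tag{5}$$
There is $\Lambda$, depending only on $K$, such that $\|\mathbf F\|\le\Lambda$ and both $\mathbf F$ and $\Psi$ are $\Lambda$-Lipschitz in each argument.

For $0\le t<t+\tau\le1$, let $R(t,\tau,X)$ and $\widehat R(t,\tau,Z)$ be the sets of states that (4) and (5) can reach at time $t+\tau$ from arbitrary states $X$ and $Z$ at time $t$. The main estimate is the following lemma, proved in Appendix A.

**Lemma 3.1.** *Under the assumptions of Theorem 3.1, for every $h\in(0,1]$ the set $R(t,\tau,X)$ is a union of at most*
$$\exp\big\{C(1+\tau/h)\,h^{1-d}\log(e/\tau)+C\log(1/h)\big\}$$
*sets of Gaussian width at most $C\tau h^r$.*

For $\tau=d=r=1$, the lemma and (W3) give an entropy of order $h^{-1}+h^2\varepsilon^{-2}$. The choice $h=\varepsilon^{2/3}$ explains the exponent $2/3$. Appendix B carries out the general computation, which yields Theorem 3.1 and the next statement.

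**Proposition 3.1.** *Under the same assumptions, there is $\rho'\in(0,\rho)$, depending only on $d$ and $r$, such that for all $\lambda\ge1$,*
$$\log\mathsf P\big(\widehat R(t,\tau,Z),\tau/\lambda\big)\le C\log(e/\tau)\big(\tau^{1-\rho/2}\lambda^\rho+\lambda^{\rho'}\big).$$

## 4. Computation of the Values

**Theorem 4.1.** *Suppose that (H.1) and either (H.2) or (H.3) hold. There is a deterministic algorithm which, for every $\nu$ as in (3) and every $\varepsilon\in(0,1]$, computes $L(\nu)$ and $M(\nu)$ to within $\varepsilon$. It uses at most $N\exp(C\varepsilon^{-\rho})$ evaluations of $f,l,m$ and at most $nN\exp(C\varepsilon^{-\rho})$ other operations.*

We describe the algorithm here and analyze it in Appendix D.

Let $1/\Delta$ be an integer and put $t_k=k\Delta$. Let $I$ be an interval with endpoints among the $t_k$. A *word* $\mathbf w$ on $I$ assigns a pair $(u_k,v_k)\in U_\Delta\times V_\Delta$ to each step of $I$. Let $\Phi_I(Z,\mathbf w)$ be the exact flow of (5) across $I$ under this piecewise constant control.

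For a function $\varphi$ of words, let $\mathrm{val}^-(\varphi)$ be its value under the nested operations $\max_{v_k}\min_{u_k}$, with the earliest step outermost. Define $\mathrm{val}^+$ in the same way with $\min_{u_k}\max_{v_k}$. The next lemma is classical, and Appendix C proves it with a constant independent of the dimension.

**Lemma 4.1.** *Suppose that (H.1) holds, and let $\varphi=\Psi(\Phi_{[0,1]}(Z^0,\cdot))$. Then*
$$|L(\nu)-\mathrm{val}^-(\varphi)|+|M(\nu)-\mathrm{val}^+(\varphi)|\le C\sqrt\Delta.$$

Merging nearby states after every step would require a tolerance of order $\varepsilon\Delta$, which is too fine for the entropy bound to help. We therefore merge on a hierarchy of time scales.

Put $\Gamma=8e^\Lambda$. Fix an integer $b$ so large that, with $\kappa=\log\Gamma/\log b$,
$$\kappa\le\tfrac13,\qquad \Gamma^\rho b^{-(1-\rho/2)}\le\tfrac12,\qquad(1+3\kappa)\rho'<\rho.\tag{6}$$
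Let $D$ be the least integer with $b^D\ge\varepsilon^{-3}$, and put
$$\Delta=b^{-D},\qquad \eta_j=\varepsilon\,(b\Gamma)^{-j}\quad(0\le j\le D).$$
The intervals of *level $j$* are those of the form $[kb^{-j},(k+1)b^{-j}]\subset[0,1]$. For each such $I$ and each state $Z$, we define a finite list $\mathcal N_I(Z)$ and a map $\widehat\Phi_I(Z,\cdot)$ from words into $\mathcal N_I(Z)$.

- At level $D$, the map $\widehat\Phi_I$ is one explicit Euler step, and $\mathcal N_I(Z)$ lists its outcomes.
- At level $j<D$, let $I_1,\dots,I_b$ be the consecutive subintervals of level $j+1$. Form the tree of all chains $Z_0=Z$, $Z_i\in\mathcal N_{I_i}(Z_{i-1})$. Select greedily a maximal $\eta_j/2$-separated set $\mathcal N_I(Z)$ among the endpoints $Z_b$. The map $\widehat\Phi_I$ applies $\widehat\Phi_{I_1},\dots,\widehat\Phi_{I_b}$ in turn and then rounds to a nearest point of $\mathcal N_I(Z)$.

Ties are broken in a fixed order. The algorithm returns $\mathrm{val}^\pm\big(\Psi(\widehat\Phi_{[0,1]}(Z^0,\cdot))\big)$, which it computes by backward induction on these trees.

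**Remark 4.1.** The analysis uses only that a step at level $D$ has error $O(\Delta^2)$. It therefore suffices to evaluate the data to accuracy $\Delta$ and to round each Euler step to accuracy $\Delta^2$. For rational inputs and data computable in polynomial time, the bit complexity is $\exp(C\varepsilon^{-\rho})$ times a polynomial in the input length.

## 5. Lower Bounds

Fix $n\ge1$ and a pair $(d,r)$ with $r=1$ or $d=1$. Let $V$ be a single point, so that $L=M$. Take $U=[-1,1]$ or $U=\{-1,1\}$ if $d=1$, and $U=[0,1]^{d-1}$ if $d\ge2$.

We call data *admissible* if they satisfy (H.1) with $K=1$, even with $W_1$ in place of $W_2$, and if, with $q\le2$, they satisfy (H.2) for $p=d-1$ when $r=1$ and (H.3) when $d=1$. Both theorems below are proved in Appendix E.

**Theorem 5.1.** *For every sufficiently small $\varepsilon$, there are an admissible law-independent $f$ and an initial law $\mu$ with at most $C\varepsilon^{-\rho}$ atoms such that the following hold.*

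*(i) The set $\mathcal R(\mu)$ contains at least $\exp(c\varepsilon^{-\rho})$ laws that are $\varepsilon$-separated in $W_1$, and hence in $W_2$.*

*(ii) Let $m=0$ and $z=0$. Suppose that a randomized algorithm computes $L$ to within $\varepsilon$, with probability at least $2/3$, for every admissible $l$. Then it makes at least $\exp(c\varepsilon^{-\rho})$ evaluations of $l$ in the worst case.*

*If $n\ge d$, the law $\mu$ can be supported in a cube that does not depend on $\varepsilon$.*

Part (ii) uses a cost that depends on the law. In fixed dimension, law-independent data on a bounded region can be tabulated with polynomially many evaluations. A lower bound for such data must therefore concern running time.

The *randomized gap exponential time hypothesis* (Gap-ETH) [24, 25] asserts the existence of $\gamma_0,c_1,c_2>0$ with the following property. Consider 3-CNF formulas with $k$ variables and at most $c_2k$ clauses. No randomized algorithm running in time $O(2^{c_1k})$ distinguishes, with probability $2/3$, the satisfiable formulas from those in which every assignment violates at least a fraction $\gamma_0$ of the clauses. The *randomized exponential time hypothesis* (ETH) is the weaker assertion that deciding satisfiability requires exponential time.

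**Theorem 5.2.** *Consider admissible problems with $l=0$ and with $f$ independent of the law. Let $f$ and $m$ be given by piecewise polynomial formulas with rational coefficients, and let $\nu$ be as in (3) with rational entries. Write $S$ for the input length.*

*(i) Under randomized Gap-ETH, no randomized algorithm computes $L$ to within $\varepsilon$, with probability $2/3$, in time $\exp(o(\varepsilon^{-\rho}))S^{O(1)}$.*

*(ii) Under randomized ETH, none does so in time $\exp(O(\varepsilon^{-\rho_0}))S^{O(1)}$ for any $\rho_0<\rho$.*

## 6. Concluding Remarks

For bounded Lipschitz data, we have shown that the exponent (2) governs both the size of the reachable sets and the worst-case cost of evaluating the solutions of the HJI equations of [1]. It does not depend on the dimension of the state. The constants in the algorithm are large, and we make no claim about its practical performance.

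Several questions remain. Our lower bounds give all $p$ nonlinear control parameters to one player, so the exponent for a prescribed division between the players is open. So is the exponent for initial laws in a fixed cube when $n<p+1$. It would also be of interest to add Brownian noise to (1).

## Appendix A. Proof of Lemma 3.1

Replacing $h$ by a comparable smaller number, we may assume that $1/h$ is an integer and that $h\le h_0$, where $h_0$ is a small constant. Put
$$\ell=\lceil\tau/h\rceil,\qquad\delta=\tau/\ell,\qquad t_k=t+k\delta,\qquad I_k=[t_k,t_{k+1}].$$
Since $\tau\le\ell h\le2$, we have
$$\delta\le h,\qquad \tau h\le2\delta.\tag{A.1}$$
For a pair of controls, write $a_i(s)=a_i(u(s),v(s))$ and, under (H.2), $\omega(s)=\omega(u(s),v(s))$.

### A.1. The case (H.2)

Let $F_i(s,X,\omega)$ be the lift of $f_i$, defined as in (4). It is bounded by $K$ and jointly $C$-Lipschitz.

*Step 1: types of controls.* Partition $Q=\omega(U\times V)$ into at most $h^{-p}$ nonempty Borel sets $Q_j$, each contained in a cube of side $h$. Fix $\omega_j\in Q_j$. For a pair of controls, put
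$$b_{ijk}=\int_{I_k}a_i(s)\mathbf 1_{Q_j}(\omega(s))\,ds,\qquad\text{so that}\qquad\sum_{i,j}b_{ijk}\le q\delta.$$
Let $\sigma=\tau h^{p+1}$, and let $e_{ijk}\in[0,\sigma)$ be the remainder of $\sum_{k'<k}b_{ijk'}$ modulo $\sigma$. Then $e_{ij0}=0$ and
$$b_{ijk}=\bar b_{ijk}+e_{ij,k+1}-e_{ijk},\tag{A.2}$$
where $\bar b_{ijk}$ is a nonnegative integer multiple of $\sigma$. We call the array $\bar b$ the *type* of the controls.

The array $\bar b/\sigma$ has at most $n_0=q\ell h^{-p}$ entries. Their sum is at most $n_1=q\tau/\sigma=qh^{-p-1}$, and $n_1/n_0\le1/\tau$. The number of types is therefore at most
$$\binom{n_0+n_1}{n_0}\le(2e/\tau)^{n_0},$$
which is within the stated bound. By (A.1) and (A.2), every type satisfies
$$\sum_{i,j}(\bar b_{ijk}+2\sigma)\le q\delta+3q\tau h\le7q\delta.\tag{A.3}$$

Fix a type. Let $A_k$ be the set of states $X(t_k)$ produced by controls of this type, and put $w_k=w(A_k)$. It remains to show that $w_\ell\le C\tau h$.

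*Step 2: one time cell.* Let $\widetilde A_k$ be the set of all states $X(s)$, $s\in I_k$, produced by these controls. Then
$$\widetilde A_k\subset A_k+\delta\sum_i\overline{\mathrm{co}}\big([-1,1]F_i(I_k\times\widetilde A_k\times Q)\big).$$
By (W1), (W2) and (W4), $w(\widetilde A_k)\le w_k+C\delta(1+w(\widetilde A_k))$. All widths are finite because $\mathbb H$ is finite-dimensional. For small $h_0$ we obtain $w(\widetilde A_k)\le2w_k+Ch$.

Define
$$S_{ijk}=F_i(I_k\times\widetilde A_k\times Q_j),\qquad E_{ijk}=\overline{\mathrm{co}}(S_{ijk}-S_{ijk}).$$
The set $E_{ijk}$ is convex and symmetric. Since $w(I_k)+w(Q_j)\le Ch$, (W1) and (W2) give
$$w(S_{ijk})+w(E_{ijk})\le C(h+w_k).\tag{A.4}$$

*Step 3: summation by parts.* For a trajectory of the fixed type, put $\phi_{ijk}=F_i(t_k,X(t_k),\omega_j)$. Both $\phi_{ijk}$ and $\phi_{ij,k+1}$ belong to $S_{ijk}$. Integrating (4) and using $b_{ijk}\le\bar b_{ijk}+\sigma$, we find
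$$X(t_{k+1})-X(t_k)\in\sum_{i,j}\big(b_{ijk}\phi_{ijk}+(\bar b_{ijk}+\sigma)E_{ijk}\big).$$
For $1\le k'\le\ell$,
$$\sum_{k<k'}(e_{ij,k+1}-e_{ijk})\phi_{ijk}=e_{ijk'}\phi_{ijk'}+\sum_{k<k'}e_{ij,k+1}(\phi_{ijk}-\phi_{ij,k+1}).$$
Together with (A.2), these two relations give
$$A_{k'}\subset X(t)+\sum_{k<k'}\sum_{i,j}\big(\bar b_{ijk}S_{ijk}+(\bar b_{ijk}+2\sigma)E_{ijk}\big)+\sigma\sum_{i,j}[-1,1]S_{ij,k'-1}.$$
All coefficients on the right depend only on the type. We take widths and use (W4), (A.3), (A.4) and then (A.1):
$$w_{k'}\le C\delta\sum_{k<k'}(h+w_k)+C\tau h(1+w_{k'-1})\le C\tau h+C\delta\sum_{k<k'}w_k.$$
Since $w_0=0$ and $\ell\delta\le1$, the discrete Gronwall inequality gives $w_\ell\le C\tau h$. ∎

### A.2. The case (H.3)

On $\mathbb R\times\mathbb H$, define the vector fields $G_0=(1,0)$ and $G_i(s,X)=(0,(f_i(s,X_j))_j)$ for $1\le i\le q$. For a multi-index $\mathbf i=(i_1,\dots,i_k)$, define recursively $G_{\mathbf i}=DG_{(i_2,\dots,i_k)}G_{i_1}$. These fields act atom by atom. Hence, for $k\le r$, they are bounded by $C$ and $C$-Lipschitz.

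We consider $dY=\sum_{i=0}^qG_i(Y)\,d\mathsf y^i$ for arbitrary Lipschitz paths $\mathsf y$ in $\mathbb R^{q+1}$, parametrized on $[0,1]$. The *signature* of $\mathsf y$ is the family
$$S_{\mathbf i}(\mathsf y)=\int_{s_1<\dots<s_k}d\mathsf y^{i_1}(s_1)\cdots d\mathsf y^{i_k}(s_k),\qquad1\le k\le r.$$
Repeated use of the chain rule gives
$$Y(1)=Y(0)+\sum_{1\le|\mathbf i|\le r}S_{\mathbf i}(\mathsf y)G_{\mathbf i}(Y(0))+\sum_{|\mathbf i|=r}\int_{s_1<\dots<s_r}\big[G_{\mathbf i}(Y(s_1))-G_{\mathbf i}(Y(0))\big]\,d\mathsf y^{i_1}\cdots d\mathsf y^{i_r}.$$

*Step 1: paths with close signatures.* Consider a family of paths of length at most $\delta'$, where $\delta'$ is small. Suppose that their signature coordinates are within $\sigma\le\delta'$ of those of one member $\mathsf y_0$. For a bounded set $A$ of starting points, let $\widetilde A$ be the set of points visited and $A'$ the set of endpoints.

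As in Step 2 of A.1, $w(\widetilde A)\le2w(A)+C\delta'$. The expansion above shows that
$$A'\subset A+\sum_{1\le|\mathbf i|\le r}\big(S_{\mathbf i}(\mathsf y_0)G_{\mathbf i}(A)+\sigma[-1,1]G_{\mathbf i}(A)\big)+(\delta')^r\sum_{|\mathbf i|=r}\overline{\mathrm{co}}\big(G_{\mathbf i}(\widetilde A)-G_{\mathbf i}(\widetilde A)\big).$$
Since $|S_{\mathbf i}(\mathsf y_0)|\le\delta'$, it follows that
$$w(A')\le(1+C\delta')w(A)+C\big(\sigma+(\delta')^{r+1}\big).\tag{A.5}$$

*Step 2: types of controls.* We use standard facts about signatures [23, Chapter 7]. They form the free nilpotent group $\mathbb G$ of step $r$, in which concatenation of paths is the product and reversal is the inverse. The least length of a path with signature $g^{-1}g'$ is attained and defines a left-invariant metric. By dilation, the Haar measure of a ball is proportional to a fixed power of its radius.

Let $\mathbb G_\delta$ be a maximal $\delta$-separated subset of $\mathbb G$ containing the identity. By comparison of volumes, a ball of radius $(q+3)\delta$ contains at most $C$ of its points.

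A pair of controls gives the path $\mathsf y(s)=(s,\int_t^sa_1,\dots,\int_t^sa_q)$, which drives $(s,X(s))$ and has length at most $(q+1)\delta$ on each $I_k$. Let $g_k$ be its signature on $[t,t_k]$. Choose $\hat g_k\in\mathbb G_\delta$ within $\delta$ of $g_k$, with $\hat g_0$ the identity, and call $(\hat g_k)_{k\le\ell}$ the *type*. Consecutive terms are within $(q+3)\delta$ of each other, so there are at most $C^\ell$ types.

*Step 3: the width of a type.* Choose a path $\mathsf c_k$ of length at most $\delta$ with signature $g_k^{-1}\hat g_k$, taking $\mathsf c_0$ constant. Let $Y_k$ be the point reached from $(t_k,X(t_k))$ along $\mathsf c_k$.

One passes from $Y_k$ to $Y_{k+1}$ by following $\mathsf c_k$ backwards, then $\mathsf y|_{I_k}$, and then $\mathsf c_{k+1}$. This path has length at most $(q+3)\delta$. Its signature is $\hat g_k^{-1}\hat g_{k+1}$, which depends only on the type. Applying (A.5) $\ell$ times with $\sigma=0$, we see that the points $Y_\ell$ of one type form a set of width at most $C\ell\delta^{r+1}\le C\tau h^r$.

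Finally, $(t_\ell,X(t_\ell))$ is reached from $Y_\ell$ along the reversal of $\mathsf c_\ell$, whose signature coordinates lie in $[-\delta,\delta]$. Split each type into at most $(3h^{-r})^C$ classes in which these coordinates agree to within $\sigma=\delta h^r$. By (A.5), the endpoints of each class form a set of width at most $C\tau h^r$. ∎

## Appendix B. Proof of Proposition 3.1 and Theorem 3.1

*Proof of Proposition 3.1.* We have $\widehat R\subset R\times[y-K\tau,y+K\tau]$, where $Z=(X,y)$. Covering both factors gives
$$\mathsf P(\widehat R,\eta)\le(1+8K\tau/\eta)\,\mathsf P(R,\eta/4).$$
By Lemma 3.1 and (W3), for every $h\in(0,1]$,
$$\log\mathsf P(\widehat R,\tau/\lambda)\le C(1+\tau/h)h^{1-d}\log(e/\tau)+C\lambda^2h^{2r}+C\log(e\lambda/h).$$
Choose
$$\theta=\frac2{d+2r-1},\qquad\tau_*=\max(\tau,\lambda^{-\theta}),\qquad h=(\tau_*/\lambda^2)^{1/(d+2r)}.$$
Since $\tau_*^{d+2r-1}\ge\lambda^{-2}$, we have $h\le\tau_*\le1$. Therefore
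$$(1+\tau/h)h^{1-d}\le2\tau_*h^{-d},\qquad\tau_*h^{-d}=\lambda^2h^{2r}=\tau_*^{1-\rho/2}\lambda^\rho.$$
Also $\log(e\lambda/h)\le C\lambda^{\rho/2}$. The claim follows with $\rho'=\max\{\rho-\theta(1-\rho/2),\ \rho/2\}$. ∎

*Proof of Theorem 3.1.* By Gronwall's lemma in $L^2$, the terminal laws that the same controls produce from $\mu$ and $\mu'$ are within $e^{2K}W_2(\mu,\mu')$ of each other. Choose a finitely supported $\mu'$ for which this is at most $\varepsilon/4$. An $\varepsilon$-separated subset of $\mathcal R(\mu)$ then gives an $\varepsilon/2$-separated subset of $\mathcal R(\mu')$ of the same size, and hence one of $\widehat R(0,1,Z^0)$. Apply Proposition 3.1 with $\tau=1$ and $\lambda=2/\varepsilon$. ∎

## Appendix C. Proof of Lemma 4.1

We treat $L$. The claim for $M$ follows by exchanging the players and changing the sign of the cost.

Let $[u]\in U_\Delta$ and $[v]\in V_\Delta$ be Borel choices of nearest points. We compare a trajectory $Z$ of the differential game with a guide $Y$. The guide solves (5) under a word $(\hat u_k,\hat v_k)_k$ that is constructed step by step. Put
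$$\xi_k=Z(t_k)-Y(t_k),\qquad H_k(u,v)=\langle\xi_k,\mathbf F(t_k,Y(t_k),u,v)\rangle.$$
Suppose that for every $k$,
$$H_k([u(s)],[v(s)])\le H_k(\hat u_k,\hat v_k),\qquad s\in[t_k,t_{k+1}).\tag{C.1}$$
The Lipschitz bounds then give $\langle\xi_k,\dot Z-\dot Y\rangle\le C\|\xi_k\|(\|\xi_k\|+\Delta)$ almost everywhere on that step. Hence
$$\|\xi_{k+1}\|^2\le(1+C\Delta)\|\xi_k\|^2+C\Delta^2.$$
Since $\xi_0=0$, we obtain $|\Psi(Z(1))-\Psi(Y(1))|\le C\sqrt\Delta$. In what follows, all extrema are taken over the nets.

*Upper bound.* At time $t_k$, let $\hat v_k$ maximize $\min_uH_k(u,\cdot)$. Let $\hat u_k$ be an optimal reply in the finite game $\mathrm{val}^-(\varphi)$, given the guide's history. During the step, Player 1 answers $v(s)$ with the first minimizer $u(s)$ of $H_k(\cdot,[v(s)])$.

This defines a nonanticipative strategy. Condition (C.1) holds because $\max_v\min_uH_k$ lies between its two sides. As $\Psi(Y(1))\le\mathrm{val}^-(\varphi)$, we get $L\le\mathrm{val}^-(\varphi)+C\sqrt\Delta$.

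*Lower bound.* Fix a nonanticipative strategy $\alpha$. The restriction of $v$ to $[0,t_k)$ determines $Z(t_k)$, so we may construct $v$ inductively. On the next step, let $v$ be a constant that minimizes $\max_uH_k(u,\cdot)$. Let $\hat v_k$ be an optimal move in the finite game, and let $\hat u_k$ maximize $H_k(\cdot,\hat v_k)$.

Now $\min_v\max_uH_k$ lies between the two sides of (C.1), and $\Psi(Y(1))\ge\mathrm{val}^-(\varphi)$. Thus $J(\nu;\alpha(v),v)\ge\mathrm{val}^-(\varphi)-C\sqrt\Delta$. Take the infimum over $\alpha$. ∎

## Appendix D. Proof of Theorem 4.1

It suffices to obtain an error $C\varepsilon$ for all small $\varepsilon$. By the choice of $D$,
$$\Delta\le\varepsilon^3,\qquad D\le C\log(1/\varepsilon),\qquad\Gamma^D\le\Gamma\varepsilon^{-3\kappa}.\tag{D.1}$$

*Step 1: accuracy.* We claim that for every interval $I$ of level $j$, every state $Z$ and every word $\mathbf w$,
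$$\|\widehat\Phi_I(Z,\mathbf w)-\Phi_I(Z,\mathbf w)\|\le\eta_j.\tag{D.2}$$
At level $D$, the Euler error is at most $C\Delta^2\le C\varepsilon^3\Delta$. On the other hand, $\eta_D\ge\varepsilon^2\Delta/\Gamma$ by (6) and (D.1). So (D.2) holds at level $D$ for small $\varepsilon$.

Assume (D.2) at level $j+1$. Exact flows over subintervals of $[0,1]$ are $e^\Lambda$-Lipschitz in the state. By telescoping over the $b$ subintervals, the endpoint before rounding satisfies
$$\|Z_b-\Phi_I(Z,\mathbf w)\|\le be^\Lambda\eta_{j+1}=\eta_j/8.\tag{D.3}$$
Rounding adds at most $\eta_j/2$, which proves (D.2).

The functionals $\mathrm{val}^\pm$ are 1-Lipschitz for the supremum norm. By Lemma 4.1 and (D.2), the outputs are within $\Lambda\varepsilon+C\sqrt\Delta\le C\varepsilon$ of $L(\nu)$ and $M(\nu)$.

*Step 2: sizes of the lists.* By induction on the level, every chain and every point of $\mathcal N_I(Z)$ is produced by some word. For $j<D$, (D.3) therefore turns $\mathcal N_I(Z)$ into an $\eta_j/4$-separated subset, of the same size, of the exact reachable set.

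Apply Proposition 3.1 with $\tau=b^{-j}$ and $\lambda=4\Gamma^j/\varepsilon$. Using (6) and (D.1), we find $|\mathcal N_I(Z)|\le P_j$, where
$$\log P_j=C(1+j)\big(2^{-j}\varepsilon^{-\rho}+\varepsilon^{-(1+3\kappa)\rho'}\big),\qquad j<D.$$
At level $D$ we take $P_D=|U_\Delta||V_\Delta|$, which is polynomial in $1/\varepsilon$. Since $(1+3\kappa)\rho'<\rho$ and $D\le C\log(1/\varepsilon)$,
$$\sum_{j=0}^D\log P_j\le C\varepsilon^{-\rho}.\tag{D.4}$$

*Step 3: cost.* We use two recursive procedures. The procedure $\mathrm{Net}(I,Z)$ constructs $\mathcal N_I(Z)$ as in Section 4. Given a table $\psi$ of numbers indexed by $\mathcal N_I(Z)$, the procedure $\mathrm{Val}(I,Z,\psi)$ returns $\mathrm{val}^\pm(\psi(\widehat\Phi_I(Z,\cdot)))$.

At level $D$, $\mathrm{Val}$ is one finite max–min or min–max. At level $j<D$, it builds the tree of chains and labels each leaf by the value of $\psi$ at its rounded endpoint. Working backwards, it labels the node $(Z_0,\dots,Z_{i-1})$ by $\mathrm{Val}(I_i,Z_{i-1},\psi')$, where $\psi'$ is the table of labels of its children. The label of the root is the required value, because this only groups the nested extrema into $b$ consecutive blocks.

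Count $3N$ evaluations and $CnN$ operations as one unit, and let $T_j\ge1$ bound the cost of either procedure at level $j$. We may take $T_D=CP_D$.

A tree at level $j<D$ has at most $P_{j+1}^b$ leaves and at most $bP_{j+1}^b$ other nodes. Each of the latter requires at most two recursive calls. Selection and rounding require at most $CP_{j+1}^{2b}$ units. Hence we may take
$$T_j=CP_{j+1}^{2b}\,T_{j+1}.$$
By (D.4), $T_0\le\exp(C\varepsilon^{-\rho})$. The algorithm calls $\mathrm{Net}([0,1],Z^0)$, tabulates $\Psi$ at no more than $P_0$ points, and calls $\mathrm{Val}$ once for each sign. ∎

## Appendix E. Proof of Theorems 5.1 and 5.2

We construct dynamics with which the controller can store $k$ arbitrary bits in displacements of size about $k^{-1/\rho}$. The first lemma is a standard embedding of Kashin type [20].

**Lemma E.1.** *Let $B\ge10^6k$, and let $\xi_1,\dots,\xi_B$ be independent and uniform on $\{-1,1\}^k$. With probability at least $9/10$, the set*
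$$\Big\{\frac1B\sum_{i=1}^B\sigma_i\xi_i:\ \sigma\in[-1,1]^B\Big\}$$
*contains the Euclidean ball of radius $1/2$ about the origin.*

*Proof.* The support function of this convex set is $s(y)=B^{-1}\sum_i|\langle\xi_i,y\rangle|$. For $|y|=1$, the variable $\langle\xi_1,y\rangle$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality gives $\mathbb Es(y)\ge1/\sqrt3$. Symmetrization and the contraction principle [22, Lemma 6.3 and Theorem 4.12] give
$$\mathbb E\sup_{|y|=1}|s(y)-\mathbb Es(y)|\le4\,\mathbb E\Big|\frac1B\sum_i\xi_i\Big|\le4\sqrt{k/B}\le0.004.$$
By Markov's inequality, with probability at least $9/10$ we have $s\ge1/\sqrt3-0.04>1/2$ on the unit sphere. ∎

**The dynamics.** Given $k$, let $\ell$ be the least integer with $B:=\ell^d\ge10^6k$, and put $h=1/\ell$. Let $\chi(s)=(4s(1-s))^{r+1}$ on $[0,1]$ and $\chi=0$ elsewhere, and put $c_\chi=\int\chi$.

If $d=1$, let $\psi_1(u)=u$. If $d\ge2$, divide $U$ into $\ell^{d-1}$ cubes of side $h$. For each cube, choose a piecewise linear $C/h$-Lipschitz function $\psi_j:U\to[-1,1]$ that vanishes outside the interior of the cube and takes both values $\pm1$.

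Enumerate the products $\chi(2\ell t-i)\psi_j(u)$, for $0\le i<\ell$, as $\varphi_1,\dots,\varphi_B$. At most one of them is nonzero at each $(t,u)$, and all vanish for $t\ge1/2$.

For every $\sigma\in[-1,1]^B$ there is a control with
$$\int_0^1\varphi_i(t,u(t))\,dt=\frac{c_\chi\sigma_i}{2B},\qquad1\le i\le B.\tag{E.1}$$
Indeed, divide the support of each time factor into $\ell^{d-1}$ intervals, each carrying the integral $c_\chi/(2B)$. On the $j$th interval, use points where $\psi_j=1$ and $\psi_j=-1$ in the required weighted proportion.

Let $\zeta_1,\dots,\zeta_N\in\mathbb Z^k$ have $\ell^1$-norm at most $3$. Let $\mu$ be uniform on distinct sites $x_1,\dots,x_N\in5h\mathbb Z^n$. If $n\ge d$ and $N=O(k)$, the sites fit in a cube of bounded side.

Let $\vartheta:\mathbb R^n\to[0,1]$ be a $C^r$ piecewise polynomial function of $|x|^2$ that equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$. With $\mathbf e$ the first coordinate vector, define
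$$f(t,x,u)=c_0h^r\sum_{j=1}^N\vartheta\Big(\frac{x-x_j}h\Big)\sum_{i=1}^B\langle\zeta_j,\xi_i\rangle\,\varphi_i(t,u)\,\mathbf e.$$
At most one term is nonzero at each point. Each derivative in $(t,x)$ costs a factor $C/h$, and so does the Lipschitz constant in $u$. Thus $f$ is admissible for a small rational constant $c_0\le1/6$. When $d=1$, we use $a_1=(1+u)/2$ and $a_2=(1-u)/2$.

Since $|f|\le h/2$, the particle starting at $x_j$ stays where its own cutoff equals $1$. Its position at every time $t\ge1/2$ is therefore
$$x_j+s_k\langle\zeta_j,y(u)\rangle\,\mathbf e,\tag{E.2}$$
where
$$s_k=\frac{c_0c_\chi h^r}{4\sqrt k},\qquad y(u)=\frac{4\sqrt k}{c_\chi}\sum_i\xi_i\int_0^1\varphi_i(t,u(t))\,dt\in\mathbb R^k.$$
Note that $s_k\le h/2$. Since $1/\rho=r/d+1/2$, we also have
$$ck^{-1/\rho}\le s_k\le Ck^{-1/\rho}.\tag{E.3}$$
On the event of Lemma E.1, (E.1) shows that $y(u)$ takes every value of norm at most $\sqrt k$. In particular, it takes every value in $\{-1,1\}^k$.

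*Proof of Theorem 5.1.* By (E.3), for small $\varepsilon$ we can choose $k$ with $c\varepsilon^{-\rho}\le k\le C\varepsilon^{-\rho}$ and $s_k>64\varepsilon$. Fix vectors $\xi_i$ with the property in Lemma E.1. Take $N=k$, and let the $\zeta_j$ be the coordinate vectors of $\mathbb R^k$.

(i) By (E.2), each law
$$\mu_y=\frac1k\sum_j\delta_{x_j+s_ky_j\mathbf e},\qquad y\in\{-1,1\}^k,$$
is reachable. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most $2^ke^{-k/8}$ sign vectors. Greedy selection therefore gives a set $\mathcal C$ of at least $e^{k/8}$ sign vectors with mutual Hamming distances at least $k/4$.

If $y_j\ne y_j'$, the $j$th atom of $\mu_y$ is at distance at least $2s_k$ from the support of $\mu_{y'}$. Hence $W_1(\mu_y,\mu_{y'})\ge s_k/2>\varepsilon$ for distinct $y,y'\in\mathcal C$.

(ii) For $y\in\mathcal C$, consider the admissible running cost
$$l_y(t,\mu')=-\big(t-\tfrac12\big)_+\big(s_k/4-W_1(\mu',\mu_y)\big)_+.$$
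Its value is $-s_k/32<-2\varepsilon$, whereas the cost $l=0$ has value $0$. At any argument, at most one of the $l_y$ is nonzero.

Suppose that the algorithm makes at most $Q$ evaluations, and run it on $l=0$. For some $y\in\mathcal C$, the probability that it evaluates at an argument where $l_y\ne0$ is at most $Q/|\mathcal C|$. Outside this event, its runs on $0$ and on $l_y$ with the same random choices coincide. The output must lie in $[-\varepsilon,\varepsilon]$ with probability at least $2/3$ in the first case and at most $1/3$ in the second. Hence $Q\ge e^{k/8}/3$. ∎

*Proof of Theorem 5.2.* Take a 3-CNF formula with $k$ variables and $O(k)$ clauses. By adding unused variables and repeating literals, we may assume that $k$ is a perfect square and that each clause has exactly three literals. Draw the $\xi_i$ at random.

Represent each literal by the corresponding signed coordinate vector of $\mathbb R^k$. Each clause receives four particles, with the following vectors $\zeta_j$ and penalties $\mathsf p_j$:

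- for each of its three literals, the vector of that literal and $\mathsf p_j(s)=\min\{1,\big||s|-1\big|\}$;
- the sum of these three vectors and $\mathsf p_j(s)=\min\{1,(-1-s)_+\}$.

Use the dynamics above, with $l=0$, $z=0$ and
$$m(x)=c_0s_k\sum_j\vartheta\Big(\frac{x-x_j}h\Big)\,\mathsf p_j\Big(\frac{\langle x-x_j,\mathbf e\rangle}{s_k}\Big).$$
Since $s_k\le h$, this cost is admissible for small $c_0$. The data have rational coefficients and can be written down in polynomial time. By (E.2),
$$J=\frac{c_0s_k}N\sum_j\mathsf p_j\big(\langle\zeta_j,y(u)\rangle\big)\ge0.$$

Suppose first that the formula is satisfiable and that the event of Lemma E.1 holds. Then some control makes $y(u)$ a satisfying sign vector. All penalties vanish, so $L=0$.

Suppose next that every assignment violates at least a fraction $\gamma_0$ of the clauses. For any control, consider the assignment given by the signs of $y(u)$. In a violated clause, the three literal values are nonpositive. Either one of them is at least $-1/2$, or their sum is less than $-3/2$. In both cases, one of the four penalties is at least $1/2$. Hence $L\ge c_0\gamma_0s_k/8$.

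Computing $L$ to within $\varepsilon=c_0\gamma_0s_k/20$, with probability $2/3$, thus distinguishes the two cases with probability at least $3/5$. A constant number of repetitions raises this to $2/3$. By (E.3), $\varepsilon^{-\rho}$ is of order $k$, which proves (i).

For (ii), we use the sparsification lemma [26] and the PCP theorem with quasi-linear size [27]. Together they show that, under randomized ETH, there is $\gamma_0>0$ for which the gap problem cannot be solved in time $\exp(O(k^{\theta}))$ for any $\theta<1$. The reduction above would solve it in such time, with $\theta=\max\{\rho_0/\rho,1/2\}$. ∎
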